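\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\br}{b_{\mathrm{row}}}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf The Limits of Precision: Sharp Thresholds for the\\ Structural Consistency of Covariance Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a networked system is measured on only some of its nodes, the latent nodes distort the correlations from which its wiring is inferred. For graph Mat\'ern fields of exponent $\alpha$, Santos, Santos, Rodrigues and Moura proved that the power $-1/\alpha$ of the observed covariance still reveals the observed subgraph, provided the coupling to the latent nodes is small in spectral norm. We determine how small it has to be. For every $\alpha\notin\{0,-1\}$ we find the threshold up to a factor depending only on $\alpha$, and we prove that above it no estimator succeeds on all models. For $\alpha\ge1$ we also obtain the best constant in the error bound. We then show that the spectral norm can be replaced by the largest coupling of a single observed node if and only if $|\alpha|\arcsin\frac1{1+\kappa^2}<\pi$, where $\kappa$ is the scale parameter of the field. In this range, which includes $|\alpha|\le2$, each observed node of a regular graph may have a fixed fraction of its neighbors hidden.
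\end{abstract}

\section{Introduction}

Brains, markets and social networks can seldom be measured in full. Two measured units may be correlated because they interact, or because both interact with units that are never seen. A method that reads a graph off a covariance matrix therefore needs a quantitative account of how much latent influence it can withstand.

Santos, Santos, Rodrigues and Moura~\cite{SSRM} gave such an account for Mat\'ern fields on graphs, as the basis of a feature design for seizure and churn detection. The covariance of such a field is proportional to $\cL^{-\alpha}$, where $\cL$ is a shifted Laplacian. Their main theorem says that the power $-1/\alpha$ of the \emph{observed} covariance ranks edges above non-edges when the observed--latent block $A_{\cS\cS'}$ of the interaction matrix has small enough spectral norm.

Two features limit this guarantee. For $\alpha>0$, the permitted value of $\|A_{\cS\cS'}\|^2$ decays like the power $2\alpha+1$ of the condition number of $\cL$. Moreover, the spectral norm aggregates the latent influence over all observed nodes, so that hiding a single node of a regular graph can already violate the hypothesis. We settle how far each limitation can be removed. Our contributions are as follows.

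\begin{itemize}
\item \textbf{Optimal Threshold.} We prove structural consistency below a threshold $g_\alpha$ given in closed form for all $\alpha\neq0$ (Theorem~\ref{thm:main}). For $\alpha\geq1$ the exponent $2\alpha+1$ drops to $\alpha-1$. For $-2\le\alpha\le1$ the top of the spectrum plays no role.
\item \textbf{Matching Impossibility.} At a constant multiple of $g_\alpha$, two different observed graphs can generate exactly the same data (Theorem~\ref{thm:converse}). In the worst case, the covariance power thus tolerates as much confounding as any estimator, up to a constant.
\item \textbf{Locality and Its Breakdown.} The spectral norm can be replaced by the largest row norm of $A_{\cS\cS'}$ for an explicit set of parameters $(\alpha,\kappa)$, and for no others (Theorem~\ref{thm:local}).
\end{itemize}

\section{Related work}

\subsection{Structure Recovery with Latent Nodes}

Mat\'ern fields on graphs were developed in~\cite{Boro}. The closest result to ours is Theorem~1 of~\cite{SSRM}, and we know of no later improvement of it. We take from that paper the model, the estimator, and the idea of combining integral representations of powers with block inversion. The thresholds are compared in Section~\ref{sec:main}.

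Structural consistency under partial observation was studied earlier for time-lagged estimators of linear dynamics, on Erd\H{o}s--R\'enyi graphs~\cite{MS,MSS} and under colored noise~\cite{SRSM}. Those works also aim at entrywise control of the error, but they rely on lagged covariances, which a static field does not supply. Sparse plus low-rank methods treat Gaussian graphical models~\cite{CPW} and stationary graph signals~\cite{BRM} when the latent nodes are few. Here their number is arbitrary.

\subsection{Power Means of Numbers and Matrices}

The estimator is a matrix power mean of order $p=-\alpha$, its target is the corresponding arithmetic mean, and $A_{\cS\cS'}A_{\cS'\cS}=[\cL^2]_\cS-(\cL_\cS)^2$ plays the role of a variance. For numbers, variance bounds on differences of means go back to Cartwright and Field~\cite{CF}. A theorem of Gao~\cite{Gao} shows that their form of upper bound extends to the mean of order $p$ exactly for $-1\le p\le2$. This is also the range in which our threshold ignores the top of the spectrum. Two-point laws are the usual extremal examples for such inequalities, and our impossibility proof realizes them as graphs.

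The scalar results do not transfer directly to matrices. Audenaert and Hiai~\cite{AH} showed that for $-1<p<1/2$ the matrix power mean need not even lie below the arithmetic mean. We handle $|p|<1$ through Heinz's difference inequality~\cite{Heinz,BD}. For $|p|>1$ we use a Pick-type integral formula for $(w-1)/(w^{1/p}-1)$, a function familiar from the theory of operator monotonicity~\cite{NW}. The row-wise estimates use standard devices of the sectorial functional calculus~\cite{Haase}.

\section{Problem formulation}

Let $A=A^\top\in\mathbb R^{N\times N}$ have nonnegative entries and no zero row. Put $D=\operatorname{diag}(A\mathbf 1)$ and $L=D-A$. Given $\kappa,\sigma>0$ and $\alpha\ne0$, the field is
\begin{equation}\label{eq:model}
\mathbf y=\cL^{-\alpha/2}\mathbf x,\qquad \cL=\kappa^2D+L,\qquad \mathbf x\sim\mathcal N(0,\sigma^2I),
\end{equation}
with covariance $C=\sigma^2\cL^{-\alpha}$. The hypotheses of~\cite[Theorem~1]{SSRM} permit diagonal entries in $A$. So do ours, and our counterexamples use them. The nodes in $\cS$ are observed and those in the complement $\cS'$ are latent. Subscripts denote blocks, so $\mathbf y_\cS$ has covariance $C_\cS$.

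We say that a model \emph{has bounds} $(a,m,M)$, where $0<m<M$ and $0<a\le M$, if
\[
mI\preceq\cL\preceq MI
\quad\text{and every edge between distinct observed nodes has weight at least }a.
\]
The condition $\rho(I-\cL)<1$ of~\cite{SSRM} is not needed. All our statements are invariant under rescaling of $A$, so the counterexamples can be scaled to satisfy it.

\paragraph{Scores and structural consistency.}
The \emph{score} of a pair of distinct observed nodes $i,j$ is $-[(C_\cS)^{-1/\alpha}]_{ij}$. The minus sign, left implicit in~\cite{SSRM}, reflects that $\cL_{ij}=-A_{ij}$. The estimator $(C_\cS)^{-1/\alpha}$ is \emph{structurally consistent} if every edge scores strictly higher than every non-edge. Define the commutation error
\[
\Delta:=\sigma^{2/\alpha}(C_\cS)^{-1/\alpha}-\cL_\cS .
\]
Scores are proportional to $A_{ij}-\Delta_{ij}$, so consistency holds whenever
\begin{equation}\label{eq:suff}
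\max_{i\ne j}|\Delta_{ij}|<a/2 .
\end{equation}
For $\alpha=-1$ we have $\Delta=0$, and no condition is needed.

\section{Sharp Structural Consistency under Partial Observability}\label{sec:main}

Our first question is: \emph{given $(a,m,M)$, how large can the latent coupling be before the observed graph is lost?} The answer is the positive number $g_\alpha=g_\alpha(a,m,M)$ defined by
\begin{equation}\label{eq:g}
g_\alpha^2:=
\begin{cases}
a\,m\,(m/M)^{\alpha-1}, & \alpha\ge1,\\[2pt]
a\,m^{\alpha}(a+m)^{1-\alpha}, & 0<\alpha<1,\\[2pt]
a\,(a+m), & -2\le\alpha<0,\\[2pt]
a\,(a+m)\big((a+m)/M\big)^{|\alpha|-2}, & \alpha<-2 .
\end{cases}
\end{equation}
For $\alpha\ge1$ we also put $h=M/m$ and
\begin{equation}\label{eq:K}
K_\alpha:=\frac{h^{\alpha+1}-1-(\alpha+1)(h-1)}{\alpha\,m\,(h-1)^2},
\qquad\text{so that}\qquad
\frac{\alpha+1}{2m}\le K_\alpha\le\frac{\alpha+1}{2m}\,h^{\alpha-1}
\end{equation}
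by Taylor's theorem.

\begin{theorem}[Structural consistency]\label{thm:main}
For each $\alpha\ne0$ there is $c_\alpha>0$, depending only on $\alpha$, such that $(C_\cS)^{-1/\alpha}$ is structurally consistent for every model with bounds $(a,m,M)$ and
\[
\|A_{\cS\cS'}\|\le c_\alpha\, g_\alpha(a,m,M).
\]
If $\alpha\ge1$, then, whatever the size of the coupling,
\begin{equation}\label{eq:exact}
0\preceq-\Delta\preceq K_\alpha\|A_{\cS\cS'}\|^2I,
\end{equation}
and $\|A_{\cS\cS'}\|^2<a/K_\alpha$ suffices for structural consistency.
\end{theorem}

To compare with~\cite{SSRM}, let $m$ and $M$ be the extreme eigenvalues of $\cL$ and let $a$ be the smallest observed edge weight. Since $1-\rho(I-\cL)\le m$, the squared thresholds in Theorem~2 (for $\alpha>1$) and Theorem~4 (for $\alpha>0$) of that paper are at most
\[
\frac{a\,m}{2(\alpha+1)}\,h^{-2\alpha-1}\qquad\text{and}\qquad\frac{a\,m}{4\alpha^2}\,h^{-2\alpha-1},
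\]
respectively. For $\alpha\geq1$, our value $a/K_\alpha$ exceeds both by a factor of at least $4h^{\alpha+2}$, on every model. For $0<\alpha<1$ the gain is at least of order $h^{2\alpha+1}$. For $\alpha<0$, the condition proved in~\cite{SSRM} is expressed through $C_{\cS\cS'}$ and a choice of contour, and no threshold on $A_{\cS\cS'}$ is made explicit.

The discussion in~\cite[Appendix~B]{SSRM} suggests that recovery becomes impossible once the condition given there fails. Theorem~\ref{thm:main} shows that the boundary lies further out, and the next theorem locates it. Call two models \emph{confusable} if they share $N,\alpha,\kappa,\sigma$ and $\cS=\{1,2,3,4\}$, if they give $\mathbf y_\cS$ the same law, and if the only observed edge is $\{1,2\}$ in one and $\{3,4\}$ in the other. No estimator can rank the pairs correctly for both, even with unlimited samples.

\begin{theorem}[Impossibility above the threshold]\label{thm:converse}
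Let $\alpha\notin\{0,-1\}$.
\begin{enumerate}
\item[(i)] There is $c'_\alpha$ such that, whenever $M\ge2m$ and $M\ge c'_\alpha a$, there are two confusable models with bounds $(a,m,M)$ and $\|A_{\cS\cS'}\|\le c'_\alpha\,g_\alpha(a,m,M)$. If $\alpha\notin(0,1)$, any value of $\kappa$ can be prescribed, with $c'_\alpha$ then depending also on $\max\{\kappa,1\}$.
\item[(ii)] For $\alpha\ge1$ and any fixed $m<M$, the constant $K_\alpha$ in~\eqref{eq:exact} is best possible. As $a\to0$, there are confusable models with bounds $(a,m,M)$ and $\|A_{\cS\cS'}\|^2=(2+o(1))\,a/K_\alpha$.
\end{enumerate}
\end{theorem}

Thus, for $\alpha\ge1$ and in the limit of weak edges, no method can improve the threshold $\sqrt{a/K_\alpha}$ by more than a factor $\sqrt2$.

Substantial further progress requires a finer measure of the coupling. Our second question is: \emph{is it enough that each observed node, taken alone, is weakly coupled to the latent part?} Put
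\[
\|A_{\cS\cS'}\|_{\mathrm{row}}:=\max_{i\in\cS}\Big(\sum_{k\in\cS'}A_{ik}^2\Big)^{1/2},
\qquad
\theta:=\arcsin\frac1{1+\kappa^2}\in\Big(0,\frac\pi2\Big).
\]
This norm never exceeds $\|A_{\cS\cS'}\|$, and it can be smaller by a factor $\sqrt{|\cS|}$.

\begin{theorem}[A local condition and its exact range]\label{thm:local}
Fix $\alpha\neq0$ and $\kappa>0$.
\begin{enumerate}
\item[(i)] If $|\alpha|\theta<\pi$, then $(C_\cS)^{-1/\alpha}$ is structurally consistent for every model with bounds $(a,m,M)$ and
\begin{equation}\label{eq:local}
\|A_{\cS\cS'}\|_{\mathrm{row}}\le c\,g_\alpha(a,m,M).
\end{equation}
Here $c>0$ depends only on $(\alpha,\kappa)$ if $|\alpha|\ge1$, and only on $(\alpha,\kappa,M/m)$ if $|\alpha|<1$.
\item[(ii)] If $|\alpha|\theta\ge\pi$, then for every $c>0$ there are $a>0$ and a model with bounds $(a,\kappa^2,2+\kappa^2)$ and a single latent node, which satisfies~\eqref{eq:local} and for which $(C_\cS)^{-1/\alpha}$ is not structurally consistent.
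\end{enumerate}
\end{theorem}

Part (i) applies for every $\kappa$ when $|\alpha|\le2$. This includes Gaussian graphical models ($\alpha=1$) and structural equation models ($\alpha=2$).

\begin{corollary}[Regular graphs]\label{cor:regular}
If $|\alpha|\theta<\pi$, there is $\varepsilon=\varepsilon(\alpha,\kappa)>0$ with the following property. On any simple $d$-regular graph with equal weights, $(C_\cS)^{-1/\alpha}$ is structurally consistent as soon as each observed node has at most $\varepsilon d$ latent neighbors.
\end{corollary}

\begin{proof}
If the weight is $w$, the model has bounds $(w,\kappa^2dw,(2+\kappa^2)dw)$. Hence $g_\alpha^2$ is at least $dw^2$ times a positive constant depending on $(\alpha,\kappa)$, while $\|A_{\cS\cS'}\|^2_{\mathrm{row}}\le\varepsilon dw^2$.
\end{proof}

By contrast, hiding one node of such a graph gives $\|A_{\cS\cS'}\|^2=dw^2$. For $\alpha\ge1$ and $\kappa\le1$ this already violates the condition of~\cite{SSRM}, however large $d$ is.

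\medskip
\noindent\textbf{Remark.} The argument of~\cite{SSRM} bounds $\Delta$ through $\|C_{\cS\cS'}\|$, and then $\|C_{\cS\cS'}\|$ through $\|A_{\cS\cS'}\|$. Each step is evaluated at its own worst end of the spectrum. We apply block inversion to $\cL$ itself and keep track of the spectral position of the error until the last step. Theorems~\ref{thm:main}, \ref{thm:converse} and~\ref{thm:local} are proved in Appendices~\ref{app:upper}, \ref{app:lower} and~\ref{app:local}.

\section{Concluding Remarks}

Measured by the spectral norm of the coupling, the worst-case limit of recovery is $g_\alpha$ up to a constant, and a plain power of the covariance attains it. Measured node by node, that estimator undergoes a transition at $|\alpha|\theta=\pi$.

Three questions remain open. The factor $\sqrt2$ left by Theorem~\ref{thm:converse}(ii) is not closed. For $|\alpha|<1$ we have not decided whether the constant in~\eqref{eq:local} must depend on $M/m$. Finally, Theorem~\ref{thm:local}(ii) concerns the covariance power only, and another estimator might remain local beyond the transition.

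\appendix

\section{Preliminary Formalism}

\subsection{Notation}

We take $\sigma=1$ without loss of generality. Set $p=-\alpha$ and $f(z)=z^p$, with principal branches throughout, and write
\[
X:=\cL=\begin{bmatrix}P&-B\\-B^\top&Q\end{bmatrix},\qquad
Y:=([X^p]_\cS)^{1/p},\qquad \Delta=Y-P,\qquad E:=Y^p-P^p .
\]
Thus $B=A_{\cS\cS'}$, and $P$, $Q$, $Y$ have their spectra in $[m,M]$. Let $b=\|B\|$ and $\br=\|B\|_{\mathrm{row}}$. Scalars stand for multiples of the identity where convenient. Divided differences are written $f[x,y]$ and $f[x,t,y]$. The symbol $\lesssim$ hides a constant that depends only on $\alpha$, unless stated otherwise.

Since $\cL_{ii}=(1+\kappa^2)\sum_{j\ne i}A_{ij}+\kappa^2A_{ii}$, a symmetric matrix $X$ with positive diagonal and nonpositive off-diagonal entries arises from~\eqref{eq:model} if and only if
\begin{equation}\label{eq:adm}
X_{ii}\ge(1+\kappa^2)\sum_{j\ne i}|X_{ij}|\qquad\text{for all }i.
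\end{equation}
We then call $X$ \emph{$\kappa$-admissible}.

\subsection{Auxiliary Facts}

We use three classical facts about positive definite matrices.
\begin{enumerate}
\item[(F1)] For $0<\beta\le1$, the map $Z\mapsto Z^\beta$ is operator monotone and operator concave, and $Z\mapsto Z^{-\beta}$ is operator convex. An operator convex $F$ satisfies $F(Z_\cS)\preceq[F(Z)]_\cS$ and $F(Z+H)\succeq F(Z)+\mathrm DF(Z)[H]$, where $\mathrm DF$ is the Fr\'echet derivative~\cite[Ch.~V]{Bhatia}.
\item[(F2)] If $Z=\sum_uu\,\Pi_u$ is a spectral decomposition and $F$ is $C^1$, then $\mathrm DF(Z)[H]=\sum_{u,v}F[u,v]\,\Pi_uH\Pi_v$~\cite[Theorem~V.3.3]{Bhatia}.
\item[(F3)] For $0\le q\le1$, $\|Z_1^{1-q}Z_2^q-Z_1^qZ_2^{1-q}\|\le|1-2q|\,\|Z_1-Z_2\|$~\cite{Heinz,BD}.
\end{enumerate}

\paragraph{Block inversion.}
For $z\notin[m,M]$,
\begin{equation}\label{eq:block}
[(z-X)^{-1}]_\cS-(z-P)^{-1}=(z-P)^{-1}B\,[(z-X)^{-1}]_{\cS'}B^\top(z-P)^{-1}.
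\end{equation}
Let $\Pi_x$ be the spectral projections of $P$, and let $G_t$ be the $\cS'$ block of the spectral projection of $X$ for the eigenvalue $t$. Then $G_t\succeq0$ and $\sum_tG_t=I$. Integrating~\eqref{eq:block} against $f$ around $[m,M]$ gives
\begin{equation}\label{eq:E}
\begin{aligned}
E&=\frac1{2\pi i}\oint f(z)\,(z-P)^{-1}B\,[(z-X)^{-1}]_{\cS'}B^\top(z-P)^{-1}\,dz\\
&=\sum_{x,t,y}f[x,t,y]\,\Pi_xBG_tB^\top\Pi_y .
\end{aligned}
\end{equation}
By (F2), the derivative of $Z\mapsto Z^{1/p}$ at $P^p$ in the direction $E$ is
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_{x,t,y}k_t(x,y)\,\Pi_xBG_tB^\top\Pi_y,
\qquad k_t(x,y):=\frac{f[x,t,y]}{f[x,y]} .
\end{equation}

\section{Structural Consistency at the Optimal Threshold}\label{app:upper}

\subsection{Integral Representation of the Kernel: $|\alpha|\ge1$}

For $|p|>1$ and $\lambda,t>0$, put
\[
\psi=\frac{\pi}{|p|},\qquad r=\lambda^{1/p},\qquad
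\omega_t(\lambda)=\frac{\sin\psi}{\pi}\cdot\frac{r\,(r^p+t^p)}{r^2-2rt\cos\psi+t^2}>0 .
\]

\begin{lemma}[Kernel formula]\label{lem:kernel}
For $|p|>1$ and $x,y,t>0$,
\[
\sgn(p)\,k_t(x,y)=\frac{\mathbf 1_{p<0}}t+\int_0^\infty\frac{\omega_t(\lambda)\,d\lambda}{(\lambda+x^p)(\lambda+y^p)} .
\]
If $p<-1$, then $\omega_t(\lambda)$ is decreasing in $t$.
\end{lemma}

\begin{proof}
Let $F(w)=(w-t^p)/(w^{1/p}-t)$. Then $F(x^p)=f[x,t]$, so $k_t(x,y)=F[x^p,y^p]$. On $\mathbb C\setminus(-\infty,0]$ the denominator vanishes only at $w=t^p$, where the singularity is removable. The function $F$ is bounded near $0$ and extends continuously to both sides of the cut, with
\[
\operatorname{Im}F(-\lambda\pm i0)=\pm\pi\sgn(p)\,\omega_t(\lambda).
\]
As $|w|\to\infty$, $F(w)/w$ tends uniformly to $0$ if $p>1$ and to $-1/t$ if $p<-1$. The formula follows by evaluating $F[u,v]=\frac1{2\pi i}\oint\frac{F(w)\,dw}{(w-u)(w-v)}$ on a keyhole contour around the cut.

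Now let $p=-\alpha<-1$ and write $t=re^\tau$. Then
\[
\frac{\partial}{\partial\tau}\log\omega_t=-1-\frac{\alpha}{1+e^{\alpha\tau}}-\frac{\sinh\tau}{\cosh\tau-\cos\psi}.
\]
This is negative for $\tau\ge0$. For $\tau<0$, the first two terms sum to less than $-1-\alpha/2$. If $\alpha\le2$, then $\cos\psi\le0$ and the third term is at most $1$. If $\alpha>2$, Cauchy--Schwarz gives $\cos\psi+|\sinh\tau|\sin\psi\le\cosh\tau$, so the third term is at most $1/\sin\psi\le\alpha/2$. The derivative is negative in both cases.
\end{proof}

Define $R_\lambda=(\lambda+P^p)^{-1}$, $\ell=\min\{m^p,M^p\}$, $\bar\omega(\lambda)=\max_{m\le t\le M}\omega_t(\lambda)$, and
\[
J:=\frac{\mathbf 1_{p<0}}m+\int_0^\infty\frac{\bar\omega(\lambda)}{(\lambda+\ell)^2}\,d\lambda .
\]

\begin{lemma}[Two-sided bound on $\Delta$]\label{lem:sandwich}
For $|p|>1$,
\begin{equation}\label{eq:sandwich}
0\preceq\sgn(p)\,\Delta\preceq\frac{\mathbf 1_{p<0}}m\,BB^\top+\int_0^\infty\bar\omega(\lambda)\,R_\lambda BB^\top R_\lambda\,d\lambda\preceq Jb^2I .
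\end{equation}
If $p<-1$, then $J=K_\alpha$. If $p>1$, then $J\lesssim m^{-1}(M/m)^{(p-2)_+}$.
\end{lemma}

\begin{proof}
The map $Z\mapsto Z^{1/p}$ is operator concave for $p>1$ and operator convex for $p<-1$. The compression inequality in (F1), applied to $X^p$, gives $\sgn(p)\Delta\succeq0$. The tangent inequality at $P^p$ gives $\sgn(p)\Delta\preceq\sgn(p)\Lambda$. By~\eqref{eq:Lambda} and Lemma~\ref{lem:kernel},
\[
\sgn(p)\Lambda=\mathbf 1_{p<0}\,B\Big(\sum_t\frac{G_t}t\Big)B^\top+\int_0^\infty R_\lambda B\Big(\sum_t\omega_t(\lambda)G_t\Big)B^\top R_\lambda\,d\lambda .
\]
Since $G_t\succeq0$, $\sum_tG_t=I$ and $\|R_\lambda\|\le(\lambda+\ell)^{-1}$, this proves~\eqref{eq:sandwich}.

If $p<-1$, then $\bar\omega=\omega_m$ and $\ell=M^p$. Lemma~\ref{lem:kernel} then gives
\[
J=-k_m(M,M)=\frac{m^{-\alpha}-M^{-\alpha}-\alpha M^{-\alpha-1}(M-m)}{\alpha M^{-\alpha-1}(M-m)^2}=K_\alpha .
\]
If $p>1$ and $m\le t\le M$, then $\omega_t\lesssim r(r+t)^{p-2}\le r(r+m)^{p-2}(M/m)^{(p-2)_+}$. Substituting $\lambda=r^p$ yields $J\lesssim(M/m)^{(p-2)_+}\int_0^\infty(r+m)^{-2}\,dr$.
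\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $|\alpha|\ge1$]
For $\alpha>1$, inequality~\eqref{eq:exact} is Lemma~\ref{lem:sandwich}. For $\alpha=1$ it follows from $\Delta=-BQ^{-1}B^\top$ and $K_1=1/m$. It implies $\|\Delta+\frac12K_\alpha b^2I\|\le\frac12K_\alpha b^2$, and hence $|\Delta_{ij}|\le\frac12K_\alpha b^2$ for $i\ne j$. So $K_\alpha b^2<a$ gives~\eqref{eq:suff}. By~\eqref{eq:K}, any $c_\alpha<\sqrt{2/(\alpha+1)}$ works.

The case $\alpha=-1$ is trivial, so let $p>1$. Write $Y',\Delta',J'$ for the quantities attached to the shifted matrix $X'=X+a/4$. It has the same block $B$, and spectral bounds $m+a/4$ and $M+a/4$. From $X^p\preceq(X')^p$ and (F1) we get $Y\preceq Y'$. Together with Lemma~\ref{lem:sandwich} and $a\le M$, this gives
\begin{equation}\label{eq:shift}
0\preceq\Delta\preceq\frac a4I+\Delta',\qquad
J'\lesssim\frac1{a+m}\Big(\frac M{a+m}\Big)^{(p-2)_+}=\frac a{g_\alpha^2}.
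\end{equation}
Therefore $\|\Delta\|\le a/4+J'b^2<a/2$ when $b\le c_\alpha g_\alpha$ and $c_\alpha$ is small enough.
\end{proof}

\subsection{Undoing a Fractional Power: $0<|\alpha|<1$}

Let $q=|p|\in(0,1)$ and $W=P^q-Y^q$.

\begin{lemma}[From $W$ to $\Delta$]\label{lem:root}
$\|\Delta\|\lesssim\|P^{1-q}W\|+\|W\|^{1/q}$.
\end{lemma}

\begin{proof}
Put $\delta=\|\Delta\|$. From the identity
\[
Y^{1-q}W+WP^{1-q}=-\Delta+\big(Y^{1-q}P^q-Y^qP^{1-q}\big)
\]
and (F3), we get $(1-|1-2q|)\,\delta\le\|Y^{1-q}W\|+\|P^{1-q}W\|$. Since $\|Yv\|_2\le\|Pv\|_2+\delta\|v\|_2$ for all $v$, we have $Y^2\preceq2(P^2+\delta^2)$. By (F1), $Y^{2-2q}\preceq2(P^{2-2q}+\delta^{2-2q})$, so
\[
\|Y^{1-q}W\|\le\sqrt2\,\big(\|P^{1-q}W\|+\delta^{1-q}\|W\|\big).
\]
Hence either $\delta\lesssim\|P^{1-q}W\|$ or $\delta\lesssim\delta^{1-q}\|W\|$, and the claim follows.
\end{proof}

\begin{lemma}[Bound on $\Delta$]\label{lem:small}
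We have $\|\Delta\|\lesssim\delta_0$, where
\[
\delta_0:=\begin{cases}\min\big\{b^2/m,\ (b^2m^{-q})^{1/(2-q)}\big\},&p=-q,\\[2pt] \min\{b^2/m,\ b\},&p=q.\end{cases}
\]
\end{lemma}

\begin{proof}
With $\mu=\sin(\pi q)/\pi$, recall that for $x>0$
\[
x^{-q}=\mu\int_0^\infty\frac{w^{-q}}{x+w}\,dw,\qquad x^q=\mu\int_0^\infty w^q\Big(\frac1w-\frac1{x+w}\Big)dw .
\]
Identity~\eqref{eq:block} at $z=-w$ therefore gives
\[
0\preceq-\sgn(p)\,E\preceq\mu\,b^2\int_0^\infty\frac{w^p}{m+w}\,(P+w)^{-2}\,dw .
\]
If $p=-q$, we use $(P+w)^{-2}\preceq P^{-2}$ to get $0\preceq E\preceq b^2m^{-q}P^{-2}$. Since $Y^q=(P^{-q}+E)^{-1}$, the tangent inequality for the inverse yields
\[
0\preceq W\preceq P^qEP^q\preceq b^2m^{-q}P^{2q-2}.
\]
If $p=q$, we use $m+w\ge w$ to get
\[
0\preceq W=-E\preceq\mu\,b^2\int_0^\infty w^{q-1}(P+w)^{-2}\,dw=(1-q)\,b^2P^{q-2}.
\]

Let $s=\max\{m,\delta_0\}$. Checking the cases $b\le m$ and $b>m$ shows that $b^2m^{-q}=\delta_0s^{1-q}$ if $p=-q$, and that $b^2=\delta_0s$ if $p=q$. Split a vector as $v=v_1+v_2$ along the spectral subspaces $\{P\ge s\}$ and $\{P<s\}$. For either sign of $p$, the bounds above give
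\[
v_1^\top Wv_1\le\delta_0s^{1-q}\,v_1^\top P^{2q-2}v_1 .
\]
If $v_2\ne0$, then $s>m$ and so $s=\delta_0$. In that case $W\preceq P^q$ gives $v_2^\top Wv_2\le\delta_0s^{q-1}\|v_2\|_2^2$. As $W\succeq0$, we have $v^\top Wv\le2v_1^\top Wv_1+2v_2^\top Wv_2$. It follows that
\[
0\preceq W\preceq2\delta_0s^{1-q}\max\{P,s\}^{2q-2},
\]
where the maximum is applied to the eigenvalues of $P$. Consequently
\[
\|W\|\le2\delta_0s^{q-1}\le2\delta_0^q,\qquad
\|P^{1-q}W\|^2\le\|W\|\,\|P^{1-q}WP^{1-q}\|\le4\delta_0^2 .
\]
Lemma~\ref{lem:root} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $|\alpha|<1$]
Let $b\le cg_\alpha$ with $c\le1/2$. If $a\le m$, then $b^2/m\le2c^2a$. If $a>m$, then $b^2m^{-q}\le2c^2a^{2-q}$ for $p=-q$, and $b^2\le2c^2a^2$ for $p=q$. In all cases $\delta_0\le\sqrt2\,c\,a$, so Lemma~\ref{lem:small} gives~\eqref{eq:suff} for small enough $c$.
\end{proof}

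\section{Confusable Models}\label{app:lower}

\paragraph{The construction.}
Take distinct $x_0,x_1\in[m,M]$, a number $\eta\in(0,1/2]$ and an integer $n\ge1$. Put
\begin{gather*}
t=(1-\eta)x_0+\eta x_1,\qquad t'=\eta x_0+(1-\eta)x_1,\\
b=|x_1-x_0|\sqrt{\eta(1-\eta)},\qquad s=\big((1-\eta)x_0^p+\eta x_1^p\big)^{1/p}.
\end{gather*}
The matrix $\big[\begin{smallmatrix}t&-b\\-b&t'\end{smallmatrix}\big]$ has eigenvalues $x_0$ and $x_1$, and the top left entry of its $p$th power is $s^p$. With $u_\pm=(1,\pm1)^\top/\sqrt2$, define $T(\xi)=\xi\,u_+u_+^\top+\max\{s,t\}\,u_-u_-^\top$ and
\[
X=X_1\oplus T(s),\qquad
X_1=\begin{bmatrix}T(t)&-\frac b{2\sqrt n}\mathbf 1_2\mathbf 1_{2n}^\top\\[3pt]-\frac b{2\sqrt n}\mathbf 1_{2n}\mathbf 1_2^\top&t'I_{2n}\end{bmatrix}.
\]
The observed nodes are $1,2$, which carry $T(t)$, and $3,4$, which carry $T(s)$. The off-diagonal entries of $X$ are nonpositive and its cross block has norm $b$.

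On the span of $(u_+,0)$ and $(0,\mathbf 1_{2n}/\sqrt{2n})$, the matrix $X_1$ acts as the $2\times2$ matrix above. On the orthogonal complement, it has the eigenvector $(u_-,0)$ with eigenvalue $\max\{s,t\}$, and latent eigenvectors with eigenvalue $t'$. Hence $mI\preceq X\preceq MI$ and
\[
C_\cS=T(s)^p\oplus T(s)^p .
\]
Exchanging the labels $1,2$ with $3,4$ thus leaves the law of $\mathbf y_\cS$ unchanged. Since $p\ne1$, we have $s\ne t$, so exactly one of these two pairs is an edge, of weight $|s-t|/2$. We obtain two confusable models with bounds $(a,m,M)$ as soon as $|s-t|\ge2a$ and $X$ is admissible. A direct computation shows that
\begin{equation}\label{eq:rowsum}
\text{if $x_1<x_0$ and $\eta=1/(n+1)$, then all row sums of $X_1$ equal $x_1$.}
\end{equation}
The row sums of $T(s)$ equal $s$. In the situation of~\eqref{eq:rowsum}, $X$ is therefore strictly diagonally dominant, and $\kappa$-admissible for all small $\kappa$.

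\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Put $\nu=x_1/x_0$ and $\zeta=\eta(1+\nu^p)$. For $\zeta\le1/2$, Taylor's theorem gives
\begin{equation}\label{eq:gap}
\frac{s-t}{x_0}=\eta\,\varphi(\nu)+O(\zeta^2),\qquad \varphi(\nu):=\frac{\nu^p-1}p-(\nu-1),
\end{equation}
with an implied constant that depends only on $p$.

(i) The function $\varphi$ vanishes only at $\nu=1$, and $|\varphi(\nu)|/(1+\nu^p)$ has limits in $(0,\infty]$ at both $0$ and $\infty$. So there are $c_1>0$ and $\zeta_0\in(0,1/2]$, depending only on $p$, such that
\[
|s-t|\ge c_1\zeta x_0\qquad\text{whenever }\nu\notin(1/2,2)\text{ and }\zeta\le\zeta_0 .
\]
Let $c_2=4/c_1$, and let $c_0\ge c_2/\zeta_0$ be a large constant. Set $u=\max\{m,c_0a\}$, which is comparable to $a+m$. We require $c'_\alpha\ge2c_0$, so that $2u\le M$. Choose $(x_0,x_1)$ as in the following table.
\[
\begin{array}{c|cccc}
 & \alpha\ge1 & 0<\alpha<1 & -2\le\alpha<0 & \alpha<-2\\ \hline
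(x_0,x_1) & (M,m) & (2u,m) & (u,2u) & (u,M)\\[2pt]
\text{upper bound on }\dfrac{x_0(\nu-1)^2}{1+\nu^p} & M(m/M)^\alpha & (2u)^{1-\alpha}m^\alpha & u & u\,(u/M)^{p-2}
\end{array}
\]
In each case $\nu\notin(1/2,2)$ and $c_2a/x_0\le\zeta_0$. We may therefore choose $\eta\le1/2$, equal to the reciprocal of an integer, so that $c_2a/(2x_0)\le\zeta\le c_2a/x_0$. Then $|s-t|\ge2a$, and
\[
b^2\le\eta\,x_0^2(\nu-1)^2\le c_2\,a\,\frac{x_0(\nu-1)^2}{1+\nu^p}.
\]
By the table, $b\le c'_\alpha g_\alpha$ for a constant $c'_\alpha$ depending only on $\alpha$ and $c_0$.

It remains to choose $n$ so that $X$ is admissible. For $0<\alpha<1$, take $n=1/\eta-1$ and use~\eqref{eq:rowsum}. In the other three cases, the table gives $b^2\le c_2a\min\{x_0,x_1\}$. In those cases we also have $\nu\le2$ or $p>2$, so $|\varphi(\nu)|\lesssim1+\nu^p$. Then~\eqref{eq:gap} gives $|s-t|\le c_3a$, with $c_3$ depending only on $p$.

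Given $\kappa$, let $\gamma=\max\{2,1+\kappa^2\}$ and $n=\lceil(\gamma b/t')^2\rceil$. A latent row has diagonal entry $t'$ and off-diagonal absolute sum $b/\sqrt n\le t'/\gamma$. An observed row has diagonal entry at least $\min\{s,t\}\ge x_0/2-c_3a$. Its off-diagonal absolute sum is at most
\[
\frac{|s-t|}2+b\sqrt n\le c_3a+b+\frac{\gamma b^2}{t'}\le c_3a+\sqrt{c_2ax_0}+\gamma c_2a .
\]
Since $a\le x_0/c_0$, condition~\eqref{eq:adm} holds once $c_0$ is large in terms of $p$ and $\gamma$.

(ii) Take $(x_0,x_1)=(M,m)$ and $\eta=1/(n+1)$, so that $X$ is admissible by~\eqref{eq:rowsum}. As $n\to\infty$, formula~\eqref{eq:gap} gives
\[
\|\Delta\|=t-s=K_\alpha(M-m)^2\eta+O(\eta^2),\qquad b^2=(M-m)^2\eta+O(\eta^2).
\]
Thus $\|\Delta\|/b^2\to K_\alpha$. For small $a$, take the largest $n$ with $t-s\ge2a$. Then $t-s=(2+o(1))a$, and so $b^2=(2+o(1))a/K_\alpha$.
\end{proof}

\section{The Local Condition}\label{app:local}

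\subsection{Sufficiency for $|\alpha|\theta<\pi$}

In this subsection, implied constants may also depend on $\kappa$. Let $\|Z\|_\infty$ be the largest absolute row sum of $Z$. For complex vectors $u$ and matrices $Z=Z^\top$,
\begin{equation}\label{eq:rownorm}
\|B^\top u\|_2\le\br\|u\|_1,\qquad \|Z\mathbf e_i\|_1\le\|Z\|_\infty .
\end{equation}
Fix $\phi\in(\theta,\pi/2)$ with $|p|\phi<\pi$, and let $\Omega$ be the closed truncated sector
\[
\Omega=\Big\{z:\ |\arg z|\le\phi,\quad (1-\sin\phi)\,m\le|z|\le\frac M{1-\sin\phi}\Big\}.
\]

\begin{lemma}[Row sums of functions of $P$]\label{lem:calc}
If $F$ is holomorphic near $\Omega$, then
\begin{equation}\label{eq:calc}
\|F(P)\|_\infty\lesssim\int_{\partial\Omega}|F(z)|\,\frac{|dz|}{|z|}.
\end{equation}
If $|p|>1$, then $\|R_\lambda\|_\infty\lesssim(\lambda+\ell)^{-1}$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
If $z\in\partial\Omega$ or $z<0$, then $|z-x|\ge\max\{|z|,x\}\sin\phi$ for all $x\in[m,M]$, and in particular for $x=P_{ii}$. By~\eqref{eq:adm}, $\sum_{j\ne i}|P_{ij}|\le P_{ii}\sin\theta$. A Neumann series around the diagonal part of $z-P$ gives, for these $z$,
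\begin{equation}\label{eq:resinf}
\|(z-P)^{-1}\|_\infty\le\frac1{(\sin\phi-\sin\theta)\,|z|}.
\end{equation}
Cauchy's formula now proves~\eqref{eq:calc}.

Let $|p|>1$. Because $|p|\phi<\pi$, we have $|\lambda+z^p|\gtrsim\lambda+|z|^p$ on $\Omega$. Hence~\eqref{eq:calc} gives
\[
\|R_\lambda\|_\infty\lesssim\int_{\partial\Omega}|z|^{-p-1}|dz|\lesssim1/\ell .
\]
Next put $\zeta=(z/r)^{\sgn p}$ with $r=\lambda^{1/p}$, so that $\lambda/(\lambda+z^p)=1/(1+\zeta^{|p|})$. On $\Omega$,
\[
\Big|\frac1{1+\zeta^{|p|}}-\frac1{1+\zeta}\Big|\lesssim\min\{|\zeta|,|\zeta|^{-1}\},
\]
and the right side has integral $\lesssim1$ against $|dz|/|z|$ on $\partial\Omega$. The function $1/(1+\zeta)$, evaluated at $P$, is $r(r+P)^{-1}$ or $I-r(r+P)^{-1}$. Both have bounded row sums by~\eqref{eq:resinf}. Thus $\|\lambda R_\lambda\|_\infty\lesssim1$, and the two bounds together prove the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(i)]
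For $\alpha=-1$ there is nothing to prove. For $\alpha=1$ we have $|\Delta_{ij}|=|[BQ^{-1}B^\top]_{ij}|\le\br^2/m$.

\emph{Case $|p|>1$.} By~\eqref{eq:sandwich}, \eqref{eq:rownorm} and Lemma~\ref{lem:calc},
\[
|\Delta_{ii}|\le\br^2\Big(\frac{\mathbf 1_{p<0}}m+\int_0^\infty\bar\omega(\lambda)\,\|R_\lambda\|_\infty^2\,d\lambda\Big)\lesssim J\,\br^2 .
\]
As $\Delta$ is semidefinite, $|\Delta_{ij}|\le\max_k|\Delta_{kk}|$. For $p<-1$ we have $J=K_\alpha\lesssim a/g_\alpha^2$, so~\eqref{eq:suff} holds for small $c$. For $p>1$, apply the same estimate to $X+a/4$, which is again $\kappa$-admissible. By~\eqref{eq:shift}, $0\le\Delta_{ii}\le a/4+\Delta'_{ii}$ with $\Delta'_{ii}\lesssim a\,\br^2/g_\alpha^2$. Again~\eqref{eq:suff} holds for small $c$.

\emph{Case $|p|<1$.} Rescale so that $m=1$, and let constants depend on $M$ as well. Evaluate the integral in~\eqref{eq:E} on $\partial\Omega$, where $\|(z-X)^{-1}\|$, $\|(z-P)^{-1}\|$ and $\|(z-P)^{-1}\|_\infty$ are all $\lesssim1$. With~\eqref{eq:rownorm} and $\|B\|\le M$, this gives, for complex vectors $u$ and $v$,
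\begin{equation}\label{eq:Elocal}
|u^\top Ev|\lesssim\br^2\,\|u\|_1\|v\|_1,\qquad \|Ev\|_2\lesssim\br\,\|v\|_1 .
\end{equation}
The compact set $f(\Omega)$ lies in the open right half-plane and contains the spectra of $P^p$ and $Y^p$. Fix a contour $\Gamma$ around it in that half-plane. For $w\in\Gamma$ let $U_w=(w-P^p)^{-1}$. Then $\|U_w\|_\infty\lesssim1$ by~\eqref{eq:calc}, and $\|(w-Y^p)^{-1}\|\lesssim1$. Applying the resolvent identity twice gives
\[
\Delta=\frac1{2\pi i}\oint_\Gamma w^{1/p}\Big(U_wEU_w+U_wE\,(w-Y^p)^{-1}E\,U_w\Big)\,dw .
\]
Now~\eqref{eq:Elocal}, with $u=U_w\mathbf e_i$ and $v=U_w\mathbf e_j$, yields $|\Delta_{ij}|\lesssim\br^2$. Since $g_\alpha^2\lesssim a$, condition~\eqref{eq:suff} holds for small $c$.
\end{proof}

\subsection{Failure for $|\alpha|\theta\ge\pi$}

Let $\gamma=1+\kappa^2=1/\sin\theta$. Since $f'(\gamma)\ne0$, the kernel in~\eqref{eq:Lambda} has an expansion
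\[
k_\gamma(\gamma-z,\gamma-w)=\sum_{j,l\ge0}c_{jl}\,z^jw^l
\]
near the origin, with real coefficients $c_{jl}=c_{lj}$.

\begin{lemma}[An unbounded quadratic form]\label{lem:unbounded}
If $|p|\theta\ge\pi$, the sums $\sum_{j,l=0}^nc_{jl}v_jv_l$ are unbounded over $n\ge1$ and $v\in[0,1]^{n+1}$.
\end{lemma}

\begin{proof}
Suppose they are bounded. By polarization, and by splitting complex vectors into four nonnegative parts, there is a constant $c_*$ with $|\sum_{j,l\le n}c_{jl}v_jv'_l|\le c_*$ for all $n$ and all complex $v,v'$ with entries of modulus at most $1$. In particular the $c_{jl}$ are bounded, so the series converges for $|z|,|w|<1$. Taking $v_j=z^j$ and $v'_l=w^l$ shows that its sum is bounded by $c_*$ there.

The closed disc $|x-\gamma|\le1$ lies in the open right half-plane, where $f$ is holomorphic. By the identity theorem, the sum of the series times $f[x,y]$ equals $f[x,\gamma,y]$ throughout the open bidisc, where $x=\gamma-z$ and $y=\gamma-w$. By continuity,
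\[
|f[x,\gamma,y]|\le c_*\,|f[x,y]|\qquad\text{whenever }|x-\gamma|\le1\text{ and }|y-\gamma|\le1 .
\]
Take $\psi=\pi/|p|\le\theta$, $x=\gamma e^{i\psi}\cos\psi$ and $y=\bar x$. Then $|x-\gamma|=\gamma\sin\psi\le1$ and $x^p=y^p=-|x|^p$. So $f[x,y]=0$, whereas $f[x,\gamma,y]=(\gamma^p+|x|^p)/|\gamma-x|^2>0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(ii)]
\emph{A layered graph.} Fix $n$, a vector $v\in[0,1]^{n+1}$ and an integer $d\ge2$. Take layers $V_0=\{1,2\},V_1,\dots,V_n$ with $|V_l|=2d^l$. Join every node of $V_l$ to every node of $V_{l+1}$ with weight $(1-1/d)/|V_{l+1}|$. The resulting weight matrix $A_0$ has row sums at most $1-d^{-2}$. On vectors that are constant on layers, it acts as
\[
(H_dv)_l=(1-1/d)\,(v_{l+1}+v_{l-1}/d),\qquad v_{-1}=v_{n+1}=0 .
\]
Let $\tilde v$ be the vector equal to $v_l$ on $V_l$. With $\Pi_x$ the spectral projections of $\gamma I-A_0$, set
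\[
\xi:=\sum_{x,y}k_\gamma(x,y)\,(\Pi_x\tilde v)_1\,(\Pi_y\tilde v)_2 .
\]
As $d\to\infty$, $H_d$ tends to the nilpotent shift $H_\infty$, so its eigenvalues tend to $0$. For large $d$ we can therefore integrate over two fixed small circles around $0$:
\[
\xi=\frac1{(2\pi i)^2}\oint\!\!\oint k_\gamma(\gamma-z,\gamma-w)\,\big((z-H_d)^{-1}v\big)_0\,\big((w-H_d)^{-1}v\big)_0\,dz\,dw .
\]
Since $((z-H_\infty)^{-1}v)_0=\sum_jv_jz^{-j-1}$, this tends to $\sum_{j,l=0}^nc_{jl}v_jv_l$. By Lemma~\ref{lem:unbounded}, we may fix $n$, $v$ and $d$ so that $|\xi|$ is as large as we wish.

\emph{The model.} Observe all the layers and two additional nodes, labeled $3$ and $4$. Add one latent node, joined to the layers with weights $\varepsilon\tilde v$. Put $a=\varepsilon^2|\xi|/2$ and add one edge of weight $a$: the edge $\{3,4\}$ if $\xi<0$, and the edge $\{1,2\}$ if $\xi>0$. Let all diagonal entries of $X$ equal $\gamma$. For small $\varepsilon$, every off-diagonal absolute row sum is at most $1$. Hence $X$ is $\kappa$-admissible and has bounds $(a,\kappa^2,2+\kappa^2)$.

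Let $\varepsilon\to0$ with the graph fixed. On the layers, $P\to\gamma I-A_0$, and $[(z-X)^{-1}]_{\cS'}\to(z-\gamma)^{-1}$ uniformly on the contour in~\eqref{eq:E}. Therefore
\[
\varepsilon^{-2}E\longrightarrow\sum_{x,y}f[x,\gamma,y]\,\Pi_x\tilde v\tilde v^\top\Pi_y .
\]
As $Z\mapsto Z^{1/p}$ is continuously differentiable, (F2) gives $\Delta_{12}=\varepsilon^2\xi+o(\varepsilon^2)$. Also $\Delta_{34}=0$, because nodes $3$ and $4$ are disconnected from the rest.

If $\xi<0$, the non-edge $\{1,2\}$ scores $2a+o(a)$ and the edge $\{3,4\}$ scores $a$. If $\xi>0$, the edge $\{1,2\}$ scores $-a+o(a)$ and the non-edge $\{3,4\}$ scores $0$. In both cases consistency fails for small $\varepsilon$. Finally, $\br^2\le\varepsilon^2=2a/|\xi|$, while $g_\alpha^2/a$ is bounded below by a positive constant depending only on $(\alpha,\kappa)$. So~\eqref{eq:local} holds if $|\xi|$ was chosen large enough.
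\end{proof}

\end{document}
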